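\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\title{On recovering a system from its spectral radius\\ in periodic impulse control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
If the state of an $N$-dimensional system $\dot x=Ax$ is multiplied by a positive diagonal matrix $D$ every $\tau$ time units, its growth factor per cycle is the spectral radius $r(D\e^{\tau A})$. We ask how much of $A$ and $D$ can be recovered from this one function of $\tau$. Suppose that $A$ is diagonally symmetrizable, that $A$ and $D$ have no non-trivial common invariant subspace, and that the eigenvalues of $A$ avoid an explicit finite list of linear relations. We prove that the function, known on any interval, determines $(A,D)$ up to simultaneous similarity among all cooperative or diagonally symmetrizable systems of size at most $N$. Among the symmetrizable ones, its values at $N(N+3)/2+1$ generic periods suffice. For every $D$ with distinct diagonal entries and almost every cooperative $A$, the function determines the system in the same class up to similarity and transposition. Examples of sizes three and four show that the condition on the eigenvalues cannot be dropped.

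\section*{Keywords}
Impulse control, spectral radius, inverse problems, identifiability, principal minors, exponential polynomials

\section{Introduction}
This paper concerns the information carried by the curve $\tau\to r(D\e^{\tau A})$. Here $A$ holds the transition rates of a structured population, the diagonal matrix $D$ holds the fraction of each class that survives an intervention, and $\tau$ is the time between interventions. Patel and De Leenheer \cite{PD} proved that this curve is convex when $A$ is diagonally symmetrizable, and used convexity to sort its shapes into three types. One might therefore expect many systems to share a curve. Our main result is that, under explicit irreducibility and non-resonance conditions, any arc of the curve determines both matrices up to a common change of coordinates, among cooperative or symmetrizable systems of no larger size. When the diagonal entries of $D$ are distinct, that change of coordinates only relabels and rescales the classes.

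The closest result we know is due to Delmas, Dronnier and Zitt \cite{DDZ}. They showed that for a non-negative matrix $K$, knowing $r(K\diag(\eta))$ for all $\eta\geq 0$ is equivalent to knowing the principal minors of $K$. How far principal minors determine a matrix was settled in \cite{ES,HL,Loewy,CGGR}, and we use that theory in our last step. In an eigenbasis of $A$, our data are values of $r(K\diag(\eta))$ along a single curve $\eta_i=\e^{\tau\lambda_i}$ rather than on an $N$-dimensional set. Moreover, the $\lambda_i$ are unknown and $K$ need not be non-negative. Related ideas occur in other fields. Bridgeman, Canary and Labourie \cite{BCL} recover Hitchin representations from spectral radii, using asymptotic expansions along families of words such as $\alpha^n\beta$. Bruderer et al.\ \cite{Bruderer} reconstruct the characteristic polynomial of a deformed Markov generator from its dominant eigenvalue, although the generator itself need not be unique. Gutkin and Smilansky \cite{GS} recover a metric graph from its spectrum when the edge lengths are rationally independent.

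The main difficulty is that only one eigenvalue of $D\e^{\tau A}$ is observed. We show that it determines the others by proving an irreducibility criterion for $\det(zI-D\e^{\tau A})$. The factorization of exponential sums goes back to Ritt \cite{Ritt}. Our criterion needs no rational independence of the exponents: for an irreducible symmetrizable system, it is enough that the gaps between the eigenvalues of $A$ be distinct.

The question has a practical reading. In the helminth model of \cite{PD}, the larvae live outside the hosts and are not reached by the drug. The long-run growth factor can nevertheless be read from the adult worms alone, and the period is set by the treatment program. We are asking whether varying the period reveals the rest of the life cycle.

Section \ref{setting} fixes the terminology, and Section \ref{main} proves three uniqueness theorems. Section \ref{implications} treats finitely many periods and other controls. Section \ref{examples} contains the helminth model and two pairs of different systems with identical curves. Section \ref{discussion} lists what remains open.

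\section{Setting}\label{setting}
\subsection{Model}
A \emph{system} of size $N$ is a pair $(A,D)$ of real $N\times N$ matrices, where $D$ is diagonal with positive diagonal entries. It describes the impulsive equation
\[
\dot x=Ax\quad (t\neq n\tau),\qquad x(n\tau^+)=Dx(n\tau^-),\qquad n=1,2,\dots
\]
One cycle multiplies the state by $D\e^{\tau A}$. The \emph{curve} and the \emph{characteristic function} of the system are
\[
\rho(\tau)=r(D\e^{\tau A})\quad(\tau\geq0),\qquad
\chi(z,\tau)=\det(zI-D\e^{\tau A})\quad(z,\tau\in\mathbb C),
\]
where $r$ is the spectral radius. Primes will always mark a second system, never a derivative.

Two systems are \emph{similar} if $A'=T^{-1}AT$ and $D'=T^{-1}DT$ for some invertible $T$. If a complex $T$ works, then so does $\re T+t\operatorname{Im}T$ for a suitable real $t$. Similar systems have the same curve, and so do $(A,D)$ and $(A^T,D)$. If the $D_{ii}$ are distinct, then $T$ must be a diagonal matrix times a permutation matrix.

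Adjoining an isolated class that dies out quickly enough does not change the curve, so the size of a competing system has to be restricted.

\begin{defi}
A system $(A',D')$ \emph{matches} a system $(A,D)$ of size $N$ if its size is at most $N$, and $\rho'(\tau)=\rho(\tau)$ for infinitely many $\tau$ in some bounded interval.
\end{defi}

\subsection{Definitions and Preliminaries}
We call a system \emph{cooperative} if $A_{ij}\geq0$ for $i\neq j$. We call it \emph{symmetrizable} if $A$ is diagonally symmetrizable, meaning that $T^{-1}AT$ is symmetric for some real invertible diagonal $T$.

\begin{defi}
A system is \emph{admissible} if $\rho(\tau)$ is an eigenvalue of $D\e^{\tau A}$ for all $\tau\geq0$. It is \emph{irreducible} if no subspace of $\mathbb C^N$, other than $\{0\}$ and $\mathbb C^N$, is invariant under both $A$ and $D$.
\end{defi}

Cooperative systems are admissible by the Perron--Frobenius theorem. Symmetrizable systems are admissible because $D\e^{\tau A}$ is then similar to a positive definite matrix \cite{PD}. If the $D_{ii}$ are distinct, the system is irreducible exactly when $A$ is an irreducible matrix, that is, when its directed graph is strongly connected.

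If $Q^{-1}AQ=\Lambda=\diag(\lambda_1,\dots,\lambda_N)$, we call $K=Q^{-1}DQ$ the \emph{modal matrix}. When the $\lambda_i$ are distinct, the system is irreducible exactly when $K$ is an irreducible matrix. For a symmetrizable system we always order the eigenvalues decreasingly and take $Q=TO$, with $T$ as above and $O$ orthogonal. Then $K=O^TDO$ is symmetric and positive definite. Conversely, orthogonally diagonalizing $K$ shows that every real diagonal $\Lambda$ and positive definite $K$ come from a symmetrizable system.

We write $[k]=\{1,\dots,k\}$ and $\lambda_S=\sum_{i\in S}\lambda_i$. The submatrix of $K$ with rows $R$ and columns $S$ is $K_{R,S}$, and $K_S=K_{S,S}$. Expanding the determinant gives
\begin{equation}\label{expansion}
\chi(z,\tau)=\sum_{S\subseteq[N]}(-1)^{|S|}\det K_S\;\e^{\tau\lambda_S}z^{N-|S|}.
\end{equation}

\begin{defi}
The numbers $\lambda_1,\dots,\lambda_N\in\mathbb C$ are \emph{non-resonant} if
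\begin{itemize}
\item[(G)] the gaps $\lambda_i-\lambda_j$, $i\neq j$, are non-zero and pairwise distinct, and
\item[(S)] $\lambda_R\neq\lambda_S$ whenever $R\neq S$ and $|R|=|S|$.
\end{itemize}
\end{defi}

This excludes finitely many hyperplanes. For instance, $-1,-2,-4,\dots,-2^{N-1}$ are non-resonant. Two distinct numbers are always non-resonant, and three distinct numbers are non-resonant unless they form an arithmetic progression.

We will need two known results. Matrices $K$ and $K'$ are \emph{diagonally similar} if $K'=T^{-1}KT$ with $T$ diagonal.

\begin{prop}\label{minors}
Let $K$ and $K'$ be complex $N\times N$ matrices with $\det K'_S=\det K_S$ for all $S$, and let $K$ be irreducible.
\begin{enumerate}
\item (Engel and Schneider \cite{ES}) If $K$ is symmetric, then $K'$ is diagonally similar to $K$.
\item (Hartfiel and Loewy \cite{HL}, Loewy \cite{Loewy}) Suppose there is no $S$ with $2\leq|S|\leq N-2$ such that $K_{S,S^c}$ and $K_{S^c,S}$ both have rank at most one. Then $K'$ is diagonally similar to $K$ or to $K^T$.
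\end{enumerate}
\end{prop}

The Appendix recalls a proof of the first item in the form stated here.

\section{Main Results}\label{main}
We assume throughout that $N\geq2$, and begin with the class of systems studied in \cite{PD}.

\begin{theorem}\label{t1}
Assume that
\begin{enumerate}
\item $(A,D)$ is symmetrizable and irreducible, and
\item the eigenvalues of $A$ are non-resonant.
\end{enumerate}
Then every admissible system that matches $(A,D)$ is similar to $(A,D)$.
\end{theorem}

For $N=2$ one can see directly how the curve encodes the system. As $\tau\to+\infty$,
\[
\rho(\tau)=K_{11}\e^{\tau\lambda_1}+\frac{K_{12}^2}{K_{11}}\e^{\tau\lambda_2}+o(\e^{\tau\lambda_2}),
\]
and $K_{22}$ follows from $(\rho(0)-K_{11})(\rho(0)-K_{22})=K_{12}^2$. For larger $N$, exponents such as $2\lambda_2-\lambda_1$ are mixed with the $\lambda_j$, and the coefficients of the $\e^{\tau\lambda_j}$ may vanish. We therefore work with $\chi$, viewed as a monic polynomial in $z$ over the field $\mathcal M$ of meromorphic functions of $\tau\in\mathbb C$. The proof rests on two lemmas.

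\begin{lemma}\label{continuation}
Assume that
\begin{enumerate}
\item $(A,D)$ is admissible, $A$ has distinct eigenvalues, and all $K_{ii}$ are non-zero,
\item $\chi$ is irreducible over $\mathcal M$, and
\item $(A',D')$ is admissible and matches $(A,D)$.
\end{enumerate}
Then $(A',D')$ has size $N$, $\chi'=\chi$, and $A'$ has the same eigenvalues as $A$. If (S) holds and the eigenvalues are listed in the same order, then $\det K'_S=\det K_S$ for all $S$.
\end{lemma}

\begin{proof}
The resultant of $\chi$ and $\chi'$ with respect to $z$ is an entire function of $\tau$. By admissibility it vanishes wherever $\rho=\rho'$, hence identically. So $\chi$ and $\chi'$ have a common factor in $\mathcal M[z]$. Both are monic, $\chi$ is irreducible, and $\deg\chi'\leq N$. Therefore $\chi'=\chi$.

The coefficient of $z^{N-1}$ gives $\operatorname{tr}(D'\e^{\tau A'})=\sum_iK_{ii}\e^{\tau\lambda_i}$. The left side is a combination of functions $\tau^m\e^{\tau\mu}$ with $\mu$ an eigenvalue of $A'$. By linear independence of such functions, each $\lambda_i$ is an eigenvalue of $A'$. Thus $A'$ is similar to $\Lambda$, and \eqref{expansion} applies to both systems. Under (S) the functions $\e^{\tau\lambda_S}z^{N-|S|}$ are linearly independent, which proves the last claim.
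\end{proof}

The next lemma is the central step. It allows complex eigenvalues because Theorem \ref{t3} will need them.

\begin{lemma}\label{irreducible}
Assume that
\begin{enumerate}
\item $\re\lambda_1>\dots>\re\lambda_N$,
\item $K=LCU$ is an irreducible complex matrix, where $C=\diag(c_1,\dots,c_N)$ is invertible, $L$ and $U$ are lower and upper triangular with unit diagonal, and $U_{ij}=0$ if and only if $L_{ji}=0$, and
\item one of the following holds:
\begin{enumerate}
\item the numbers $\re(\lambda_i-\lambda_j)$, $i<j$, are distinct;
\item the $\lambda_i$ are real, and no sum $\sum\pm U_{ij}L_{ji}$ over a non-empty set of pairs $i<j$ vanishes.
\end{enumerate}
\end{enumerate}
Then $\chi(z,\tau)=\det(zI-K\e^{\tau\Lambda})$ is irreducible over $\mathcal M$.
\end{lemma}

\begin{proof}
A factor of $\chi$ would make the product of some of the eigenvalues a pure exponential. We rule this out by computing the first correction to such a product as $\tau\to+\infty$.

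\begin{itemize}
\item \emph{Rescaling.} Let $H=\e^{\tau\Lambda/2}$. Conjugating $K\e^{\tau\Lambda}$ by $LH^{-1}$ gives
\[
CH^2\,(H^{-1}UH)(HLH^{-1})=XW,\qquad W=(I+u)(I+l).
\]
Here $X$ is diagonal, $u$ and $l$ are strictly upper and lower triangular, and
\begin{equation}\label{path}
X_i=c_i\e^{\tau\lambda_i},\qquad
u_{ij}=U_{ij}\e^{-\tau(\lambda_i-\lambda_j)/2},\qquad
l_{ji}=L_{ji}\e^{-\tau(\lambda_i-\lambda_j)/2}\quad(i<j).
\end{equation}
Put $y_k=X_{k+1}/X_k$. Then $(y,u,l)\to0$ as $\tau\to+\infty$. In the next two steps, $(y,u,l)$ are independent complex variables near $0$.

\item \emph{The eigenvalues.} Dividing $\det(X_jwI-XW)$ by $X_1\cdots X_{j-1}X_j^{N-j+1}$ gives
\[
P_j(w)=\sum_{S\subseteq[N]}(-1)^{|S|}w^{N-|S|}\det W_S
\prod_{i<j,\ i\notin S}\frac{X_j}{X_i}\prod_{i>j,\ i\in S}\frac{X_i}{X_j}.
\]
This is a polynomial in $(w,y,u,l)$. At $y=0$ only $S=[j-1]$ and $S=[j]$ contribute, so that
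\[
P_j(w)=(-1)^{j-1}w^{N-j}\left(w\det W_{[j-1]}-\det W_{[j]}\right).
\]
In particular $w=1$ is a simple root when $(y,u,l)=0$. By the implicit function theorem, $P_j$ has a unique root $w_j(y,u,l)$ near $1$. It is holomorphic, and
\begin{equation}\label{wzero}
w_j(0,u,l)=\det W_{[j]}/\det W_{[j-1]}.
\end{equation}
When the $y_k$ are small and non-zero, the numbers $X_jw_j$ are distinct, so they are all the eigenvalues of $XW$.

\item \emph{Partial products.} Fix a non-empty proper subset $J\subset[N]$ and let $G=\sum_{j\in J}\ln w_j$, with $\ln1=0$. For $i<j$ put $\epsilon_{ij}=\mathbf 1_J(i)-\mathbf 1_J(j)$, and call the pair \emph{crossing} if $\epsilon_{ij}\neq0$. Let $v$ be the vector of the variables $u_{ij},l_{ji}$ of the crossing pairs. We claim that
\begin{equation}\label{quadratic}
G=\sum_{i<j}\epsilon_{ij}u_{ij}l_{ji}+o(\|v\|^2)\qquad\text{as }(y,u,l)\to0.
\end{equation}
It is essential that the error is small relative to the crossing variables alone.

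If $v=0$, then $XW$ splits into blocks indexed by $J$ and $J^c$, and $\det W_J=1$. The previous step, applied to the $J$-block, shows that its eigenvalues are $X_j\tilde w_j$, $j\in J$, with $\tilde w_j$ near $1$. By uniqueness $\tilde w_j=w_j$. Taking the determinant of the block gives $\prod_{j\in J}w_j=1$. Hence $G=0$ when $v=0$, first for non-zero $y_k$ and then by continuity for all small $y$.

Next, replacing $v$ by $-v$ conjugates $W$ by a diagonal matrix with entries $\pm1$. This leaves every $P_j$ unchanged, so $G$ is even in $v$. Consequently every monomial in the Taylor series of $G$ has degree at least two in $v$. The monomials of total degree at least three thus contribute $o(\|v\|^2)$. Those of total degree two do not involve $y$, and can be computed from \eqref{wzero}. Since $\ln\det=\operatorname{tr}\ln$ near $I$, we have, up to terms of degree three,
\[
\ln\det W_{[k]}=\operatorname{tr}(ul)_{[k]}-\tfrac12\operatorname{tr}\big((u+l)_{[k]}\big)^2=\sum_{i\leq k<j}u_{ij}l_{ji}.
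\]
The quadratic part of $\ln w_k(0,u,l)$ is therefore $\sum_{j>k}u_{kj}l_{jk}-\sum_{i<k}u_{ik}l_{ki}$. Summing over $k\in J$ proves \eqref{quadratic}.

\item \emph{A factor forces $G=0$.} Suppose that $\chi=F_1F_2$, with $F_1,F_2\in\mathcal M[z]$ monic of positive degree. Away from the poles of the coefficients, the roots of each factor are eigenvalues of $K\e^{\tau\Lambda}$. The coefficients are therefore locally bounded, hence entire. Let $f(\tau)$ be the product of the roots of $F_1$. The norms of $K\e^{\tau\Lambda}$ and its inverse grow at most exponentially in $|\tau|$. So $f$ has no zeros and $\big|\ln|f(\tau)|\big|=O(1+|\tau|)$, which implies that $f$ is the exponential of an affine function.

For large real $\tau$, the roots of $F_1$ are the $X_jw_j$ with $j$ in some non-empty proper set $J$. By continuity, $J$ does not depend on $\tau$. Along \eqref{path} we thus have $\e^G=f/\prod_{j\in J}X_j=a\e^{\mu\tau}$ for constants $a,\mu$. Since $G\to0$, it follows that $\mu=0$ and $a=1$, and that $G=0$ for all large $\tau$.

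\item \emph{Conclusion.} Some crossing pair has $U_{ij}\neq0$, since otherwise $U$, $L$ and $K$ would split into blocks. Let $\delta$ be the least value of $\re(\lambda_i-\lambda_j)$ over such pairs, and let $\mathcal P$ be the set of such pairs attaining it. Along \eqref{path} we have $\|v\|^2=O(\e^{-\delta\tau})$. Multiplying \eqref{quadratic} by $\e^{\delta\tau}$ yields
\[
\sum_{(i,j)\in\mathcal P}\epsilon_{ij}U_{ij}L_{ji}\,\e^{-\tau(\lambda_i-\lambda_j-\delta)}\to0\qquad\text{as }\tau\to+\infty.
\]
In case (a) the sum is a single term of constant non-zero modulus. In case (b) it is a non-zero constant. Either way we have a contradiction.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The modal matrix is irreducible and positive definite, so it has positive diagonal entries and a factorization $K=U^TCU$. By (G), case (a) of Lemma \ref{irreducible} applies with $L=U^T$. Hence $\chi$ is irreducible over $\mathcal M$.

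If an admissible $(A',D')$ matches $(A,D)$, then Lemma \ref{continuation} and (S) show that $A'$ is similar to $\Lambda$ and that $K'$ has the principal minors of $K$. By Proposition \ref{minors}(1), $K'=T^{-1}KT$ for a diagonal $T$. Since $T$ commutes with $\Lambda$, the systems are similar.
\end{proof}

{\bf Remark}: If only (G) is assumed, the proof still gives $\chi'=\chi$. Moreover, (G) implies (S) for sets of size one and two. A matching symmetrizable system thus has the same $\Lambda$, and $|K'_{ij}|=|K_{ij}|$ for all $i,j$. The signs along a spanning tree of the graph of $K$ can be fixed by a similarity, so there are at most $2^{(N-1)(N-2)/2}$ such systems up to similarity.

\medskip
Section \ref{examples} shows that uniqueness can fail at resonant spectra. The next theorem shows that, within the symmetrizable class, failure is exceptional for every simple spectrum. This includes equally spaced eigenvalues, where many of the principal minors enter \eqref{expansion} only through sums.

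\begin{theorem}\label{t2}
Assume that
\begin{enumerate}
\item $(A,D)$ is symmetrizable and $A$ has distinct eigenvalues, and
\item the entries $K_{ij}$, $i\leq j$, of the modal matrix are algebraically independent over $\mathbb Q$.
\end{enumerate}
Then every symmetrizable system that matches $(A,D)$ is similar to $(A,D)$.
\end{theorem}

The second assumption excludes a Lebesgue null set of positive definite matrices, and this set does not depend on the eigenvalues.

\begin{proof}
Write $K=U^TCU$. The numbers $c_i$ and $U_{ij}$, $i<j$, generate the same field as the entries of $K$ and are equally many, so they too are algebraically independent. Thus case (b) of Lemma \ref{irreducible} applies. By Lemma \ref{continuation}, a matching symmetrizable system has the same $\Lambda$ and the same $\chi$.

Write $K'=U'^TC'U'$. After conjugating $K$ and $K'$ by diagonal matrices with entries $\pm1$, we may assume that $U_{i,i+1}\geq0$ and $U'_{i,i+1}\geq0$ for all $i$. Among sets of size $k$, only $S=[k]$ maximizes $\lambda_S$. Hence \eqref{expansion} determines $\det K_{[k]}=c_1\cdots c_k$, and $C'=C$. We will show that $U'=U$.

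\begin{itemize}
\item \emph{The equations.} Give $U_{ij}$ the weight $\lambda_i-\lambda_j$. By the Cauchy--Binet formula,
\[
\det K_S=\sum_{|R|=|S|}\Big(\prod_{i\in R}c_i\Big)(\det U_{R,S})^2,
\]
and each monomial of $\det U_{R,S}$ has total weight $\lambda_R-\lambda_S$. Fix $k$ and $\delta>0$. The function $\chi$ determines the sum of $\det K_S$ over the sets with $|S|=k$ and $\lambda_S=\lambda_{[k]}-\delta$. For these sets $\lambda_R-\lambda_S\leq\delta$, with equality only for $R=[k]$. So no entry of weight greater than $\delta$ occurs. An entry $U_{ij}$ of weight $\delta$ can occur only as a monomial by itself. This happens precisely when $R=[k]$, $i\leq k<j$, and $S=([k]\setminus\{i\})\cup\{j\}$. After division by $c_1\cdots c_k$, the sum therefore has the form
\begin{equation}\label{level}
\sum_{\substack{i\leq k<j\\ \lambda_i-\lambda_j=\delta}}(U_{ij}+b_{ijk})^2+g_{k,\delta}.
\end{equation}
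Here $b_{ijk}$ and $g_{k,\delta}$ are polynomials in the entries of weight less than $\delta$, with coefficients in $\mathbb Q(c_1,\dots,c_N)$. Direct evaluation of the minors gives
\begin{equation}\label{b}
b_{iji}=0,\qquad b_{i,j,i+1}=-U_{i,i+1}U_{i+1,j}\quad\text{if }j\geq i+2.
\end{equation}

\item \emph{Induction on the weight.} Suppose that $U'$ and $U$ agree in all entries of weight less than $\delta$. List the positions of weight $\delta$ as $(i_1,j_1),\dots,(i_m,j_m)$ with $i_1<\dots<i_m$. Then also $j_1<\dots<j_m$. Denote the entries in these positions by $t_a$ and $t'_a$, and write $b_{ak}=b_{i_aj_ak}$. Let $\mathbb F$ be the field generated by the $c_i$ and the entries of smaller weight. By \eqref{level}, for every $k$,
\begin{equation}\label{cuts}
\sum_{a:\ i_a\leq k<j_a}\left[(t'_a+b_{ak})^2-(t_a+b_{ak})^2\right]=0.
\end{equation}
For $k=j_a-1$ this equation involves the index $a$ and no smaller one. Downward induction on $a$ shows that $t'_a$ is algebraic over $\mathbb F(t_a,\dots,t_m)$.

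Suppose now that $a$ is the least index with $t'_a\neq t_a$. For $k=i_a$, equation \eqref{cuts} involves no index larger than $a$, so \eqref{b} gives $t'_a=-t_a$. By our choice of signs, $j_a\geq i_a+2$. For $k=i_a+1$, the terms with index less than $a$ vanish, and the term with index $a$ is $-4b_{ak}t_a$. The remaining terms are algebraic over $\mathbb F(t_{a+1},\dots,t_m)$. By \eqref{b}, $b_{ak}$ is a non-zero element of $\mathbb F$. Thus $t_a$ is algebraic over $\mathbb F(t_{a+1},\dots,t_m)$, contrary to algebraic independence.
\end{itemize}
Hence $U'=U$ and $K'=K$.
\end{proof}

We finally drop symmetrizability. The eigenvalues may now be complex, and the ambiguity between $A$ and $A^T$ must be allowed for.

\begin{theorem}\label{t3}
Assume that
\begin{enumerate}
\item $(A,D)$ is admissible,
\item the eigenvalues of $A$ are non-resonant, and
\item no minor of the modal matrix vanishes.
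\end{enumerate}
Then every admissible system that matches $(A,D)$ is similar to $(A,D)$ or to $(A^T,D)$.

For each $D$ with distinct diagonal entries, these assumptions hold for all cooperative $A$ outside a proper algebraic subset.
\end{theorem}

\begin{proof}
By (G), there is a complex $\omega\neq0$ such that the numbers $\re(\omega(\lambda_i-\lambda_j))$, $i\neq j$, are non-zero and distinct. Order the eigenvalues so that $\re(\omega\lambda_i)$ decreases. The leading principal minors of $K$ are non-zero, so $K=LCU$, and for $i<j$,
\[
U_{ij}=\frac{\det K_{[i],[i-1]\cup\{j\}}}{\det K_{[i]}}\neq0,\qquad
L_{ji}=\frac{\det K_{[i-1]\cup\{j\},[i]}}{\det K_{[i]}}\neq0.
\]
By case (a) of Lemma \ref{irreducible}, $\chi(z,\omega\tau)$ is irreducible over $\mathcal M$, and hence so is $\chi$. By Lemma \ref{continuation} and Proposition \ref{minors}(2), a matching admissible system has the same $\Lambda$, and its modal matrix is diagonally similar to $K$ or $K^T$. Since $(\Lambda,K^T)$ is similar to $(A^T,D)$, the first claim follows.

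For the second claim, resonance is the vanishing of a non-zero symmetric polynomial in the eigenvalues, hence of a non-zero polynomial in $A$. Next, no minor $\det(Q^{-1}DQ)_{R,S}$ vanishes for all $Q$. Indeed, pair the elements of $R\setminus S$ with those of $S\setminus R$, and let $Q$ rotate each of the resulting coordinate planes by $\pi/4$. Up to sign, the minor is then the product of the $D_{ii}$ with $i\in R\cap S$ and of the numbers $(D_{ii}-D_{jj})/2$ for the chosen pairs, which is non-zero.

The invertible complex matrices $Q$ for which some minor vanishes thus form a set of dimension at most $N^2-1$. Rescaling the $N$ columns of $Q$ preserves this set and does not change $Q\Lambda Q^{-1}$. The corresponding matrices $A=Q\Lambda Q^{-1}$ therefore lie in an algebraic set of dimension at most $(N^2-1)+N-N<N^2$.
\end{proof}

\section{Implications}\label{implications}
We first show that finitely many periods are enough in the symmetrizable class. Pairs $(\Lambda,K)$ of this class depend on
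\[
n=\frac{N(N+3)}2
\]
real parameters, and one measurement beyond this number generically suffices. The dimension argument below is in the spirit of Sontag's bound for identification experiments \cite{Sontag}.

\begin{theorem}\label{t4}
Assume that $(A,D)$ satisfies the assumptions of Theorem \ref{t1} or of Theorem \ref{t2}. Call a set of periods \emph{sufficient} if every symmetrizable system of size at most $N$ whose curve agrees with $\rho$ at these periods is similar to $(A,D)$. Then
\begin{enumerate}
\item every set of $(N+1)^{2N}$ distinct periods is sufficient, and
\item almost every choice of $n+1$ periods is sufficient.
\end{enumerate}
On the other hand, any fixed set of $n-1$ periods fails to be sufficient for almost every pair $(\Lambda,K)$.
\end{theorem}

\begin{proof}
Let $(A',D')$ be symmetrizable of size $N'\leq N$. By \eqref{expansion}, the coefficients of $\chi$ have degree at most one in each $\e^{\tau\lambda_i}$, and likewise for $\chi'$. The resultant has degree at most $N'$ in the coefficients of $\chi$ and at most $N$ in those of $\chi'$. It is therefore a linear combination of at most $(N+1)^{2N}$ real exponentials. By Rolle's theorem, a non-zero combination of $m$ real exponentials has at most $m-1$ real zeros. Agreement at $(N+1)^{2N}$ periods thus makes the resultant vanish identically. Since $\chi$ is irreducible, $\chi'=\chi$. The curves then coincide, and the systems are similar. This proves (1).

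For the rest we use Wilkie's theorem that the real field with exponentiation is o-minimal \cite{Wilkie}. We need the following facts about its definable sets \cite[Chapters 3 and 4]{vdD}. A definable map does not increase dimension, and preserves it if its fibers are finite. The union of the finite fibers of a definable map is definable. A definable subset of $\mathbb R^m$ of dimension less than $m$ is null.

Both $r(K'\e^{\tau\Lambda'})$ and the relation of similarity are definable. For each $N'\leq N$, let $Z$ be the set of $(\Lambda',K',\tau_0,\dots,\tau_n)$ such that $(\Lambda',K')$ is not similar to $(\Lambda,K)$ and $\rho'(\tau_i)=\rho(\tau_i)$ for all $i$. By (1), the projection of $Z$ to $(\Lambda',K')$ has finite fibers, so $\dim Z\leq n$. Its projection to $(\tau_0,\dots,\tau_n)\in\mathbb R^{n+1}$ is therefore null, which proves (2).

Finally, fix $n-1$ periods. Evaluation of the curve at them maps the open set of pairs $(\Lambda,K)\in\mathbb R^n$ with $\lambda_1>\dots>\lambda_N$ to $\mathbb R^{n-1}$. The union of its finite fibers has dimension at most $n-1$, so almost every pair lies in an infinite fiber. Similarity classes in this open set are finite, because similar pairs differ only in the signs of the entries of $K$.
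\end{proof}

Next, the response to one drug determines the response to any other.

\begin{cor}\label{c1}
Assume that the $D_{ii}$ are distinct and that $(A,D)$ satisfies the assumptions of Theorem \ref{t1} or of Theorem \ref{t3}. Let $(A',D')$ be an admissible system that matches it. Then, after relabeling the classes,
\begin{enumerate}
\item $D'=D$, $A'_{ii}=A_{ii}$ and $A'_{ij}A'_{ji}=A_{ij}A_{ji}$ for all $i,j$,
\item $A'$ is diagonally symmetrizable if and only if $A$ is, and
\item $r(E\e^{\tau A'})=r(E\e^{\tau A})$ for every diagonal $E$ and every $\tau$.
\end{enumerate}
\end{cor}

\begin{proof}
After relabeling, $D'=D$ and $A'$ is obtained from $A$ or $A^T$ by a real diagonal similarity. Each statement is invariant under these operations.
\end{proof}

One may also fix the period and vary the dose. Suppose that a dose $s\geq0$ leaves the surviving fractions $D_{ii}^s$. The non-resonance condition then falls on the drug, and nothing is required of the eigenvalues of $A$.

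\begin{cor}\label{c2}
Fix $\tau_0>0$. Assume that $A$ is irreducible and diagonally symmetrizable, and that the numbers $\ln D_{ii}$ are non-resonant. Let $(A',D')$ be symmetrizable of size at most $N$, and suppose that $r(D'^s\e^{\tau_0A'})=r(D^s\e^{\tau_0A})$ for all $s$ in an interval of positive length. Then $(A',D')$ is similar to $(A,D)$.
\end{cor}

\begin{proof}
The pair $(\ln K,\e^{\tau_0\Lambda})$ is a symmetrizable system with curve $s\to r(D^s\e^{\tau_0A})$. It has the same invariant subspaces as $(\Lambda,K)$, so it is irreducible. The eigenvalues of $\ln K$ are the $\ln D_{ii}$. By Theorem \ref{t1}, this system is similar to $(\ln K',\e^{\tau_0\Lambda'})$. Now take the exponential of the first matrix in each pair and the principal logarithm of the second.
\end{proof}

{\bf Remark}: Pulsing matters for these results. If the drug is applied at a constant rate $s$, the growth rate is the spectral abscissa of $A+s\ln D$. As a function of $s$, it depends only on the polynomial $\det(zI-A-s\ln D)$, which has $n$ free coefficients. Cooperative systems with positive off-diagonal entries, normalized by $A_{i,i+1}=1$, have $N^2+1=n+(N-1)(N-2)/2$ parameters. So for $N\geq3$, almost every such system shares its response to constant treatment with infinitely many non-similar ones, in contrast with Theorem \ref{t3}.

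\section{Examples}\label{examples}
\subsection{Two classes: soil-transmitted helminths}
The model for adult worms and larvae in \cite{PD} has the form
\[
A=\begin{pmatrix}-\mu_1&b\\ f&-(\mu_2+b)\end{pmatrix},\qquad
D=\begin{pmatrix}1-\kappa&0\\0&1\end{pmatrix}.
\]
Here $\mu_1,\mu_2>0$ are death rates, $b>0$ is the uptake rate of larvae, $f>0$ is the egg production rate, and $\kappa\in(0,1)$ is the fraction of adults killed by one treatment. Theorem \ref{t1} applies for all such parameter values. The curve determines $\kappa$, $\mu_1$, $\mu_2+b$ and $bf$, and hence the reproduction number $bf/(\mu_1(\mu_2+b))$. By Theorem \ref{t4}, six generic periods suffice. The curve cannot separate $b$ from $f$, because a diagonal similarity changes both.

\subsection{Three classes: different drugs with the same curve}
Consider the irreducible, cooperative and symmetrizable systems
\[
A=\begin{pmatrix}0&3&0\\1&0&1\\0&2&0\end{pmatrix},\quad D=\diag\left(1,\tfrac13,\tfrac16\right),\qquad
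A'=\begin{pmatrix}0&2&0\\1&0&1\\0&3&0\end{pmatrix},\quad D'=\diag\left(1,\tfrac12,\tfrac16\right).
\]
They are not similar, since $D$ and $D'$ have different eigenvalues. Both $A$ and $A'$ have eigenvalues $\sqrt5,0,-\sqrt5$, which satisfy (S) but not (G).

Let $h=\cosh(\sqrt5\,\tau)$. Since $A^3=5A$, the diagonal of $\e^{\pm\tau A}$ is $\big(\frac{3h+2}5,\,h,\,\frac{2h+3}5\big)$. For $A'$ it is the same list reversed. The characteristic polynomial of an invertible $3\times3$ matrix is determined by its trace, its determinant and the trace of its inverse. This gives
\begin{align*}
\det(zI-6D\e^{\tau A})&=(z-2)\big(z^2-(6h+1)z+6\big),\\
\det(zI-6D'\e^{\tau A'})&=(z-3)\big(z^2-(6h+1)z+6\big).
\end{align*}
The larger root of the quadratic is at least $6$. Hence, for all $\tau\geq0$,
\[
\rho(\tau)=\rho'(\tau)=\frac{6h+1+\sqrt{(6h+1)^2-24}}{12}.
\]
Here $\chi$ factors, and the curve misses the middle eigenvalue.

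Replacing $A$ and $A'$ by $\alpha A+\beta I$ and $\alpha A'+\beta I$, with $\alpha>0$, produces such a pair for every non-constant three-term arithmetic progression. Thus for $N=3$ and distinct real eigenvalues, non-resonance is exactly the condition on the spectrum under which the conclusion of Theorem \ref{t1} holds for all irreducible symmetrizable systems.

\subsection{Four classes: the same characteristic function}
Let $\lambda_1>\lambda_2>\lambda_3>\lambda_4$ satisfy $\lambda_1+\lambda_4=\lambda_2+\lambda_3$, which is the only way (S) can fail for four distinct real numbers. Put
\[
K(p,q)=\frac1{35}\begin{pmatrix}18&6&6&p\\6&18&q&6\\6&q&18&6\\p&6&6&18\end{pmatrix},\qquad
K=K(11,-7),\quad K'=K(-7,11).
\]
Both matrices are irreducible and have eigenvalues $1,\frac57,\frac15,\frac17$. So $(\Lambda,K)$ and $(\Lambda,K')$ come from irreducible symmetrizable systems with the same $D$.

All $3\times3$ principal minors of $35K$ and $35K'$ equal $3150$. The only principal minors that differ are those indexed by $\{1,4\}$ and $\{2,3\}$, which are interchanged. These multiply the same exponential in \eqref{expansion}, so $\chi=\chi'$. A similarity between the two pairs would commute with $\Lambda$, hence be diagonal and preserve every principal minor. The systems are therefore not similar, although all eigenvalues of their one-cycle matrices agree at every period.

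\section{Discussion}\label{discussion}
The convex curve studied in \cite{PD} has a simple shape, but it typically retains the whole model. Among systems of no larger size, we found that:
\begin{itemize}
\item An irreducible symmetrizable system with non-resonant eigenvalues is determined by its curve up to similarity within the admissible class, and by finitely many values within the symmetrizable class.
\item A generic cooperative system is determined up to similarity and transposition within the admissible class.
\end{itemize}

These statements concern exact data. The passage from one eigenvalue to the others relies on analytic continuation, and we have proved no stability estimate. We expect fast modes of $A$ to be hard to recover from noisy growth factors. Choosing periods that make the reconstruction well conditioned is a natural next problem.

Two algebraic questions also remain open. Both of our counterexamples violate (G), and we do not know whether (S) can be removed from Theorem \ref{t1}. For $N\leq5$ it follows from (G), since after cancelling common terms a relation $\lambda_R=\lambda_S$ has at most two terms on each side. For larger $N$ we have shown only that (G) leaves finitely many symmetrizable candidates. Finally, Theorems \ref{t1}--\ref{t3} assume that $A$ has distinct eigenvalues. Repeated eigenvalues arise in networks with symmetry, and would seem to require a block version of Lemma \ref{irreducible}.

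\section*{Appendix}
For the reader's convenience we prove Proposition \ref{minors}(1), a result which goes back to \cite{ES}.

\begin{proof}
The weight of a directed cycle is the product of the matrix entries along it. Let $h(S)$ be the total weight of the directed cycles of $K$ with vertex set exactly $S$, and define $h'(S)$ likewise for $K'$. Decomposing permutations into cycles gives
\[
\det K_S=\sum_{\pi}\prod_{B\in\pi}(-1)^{|B|-1}h(B),
\]
where $\pi$ runs over the partitions of $S$. By induction on $|S|$, we get $h'=h$. In particular $K'_{ii}=K_{ii}$ and $K'_{ij}K'_{ji}=K_{ij}^2$. Let $\Gamma$ be the undirected graph of $K$, which is connected. On each edge of $\Gamma$, both entries of $K'$ are non-zero.

Suppose that $K'_{ij}\neq0$ for some distinct non-adjacent $i,j$, and choose such a pair at minimal distance in $\Gamma$. Then $K'_{ji}=0$. Let $S$ be the vertex set of a shortest path from $j$ to $i$. Within $S$, the graph of $K$ is this path, and the graph of $K'$ has only the extra arc $i\to j$. Hence $h(S)=0\neq h'(S)$, a contradiction. So $K$ and $K'$ have the same zero pattern.

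On the edges of $\Gamma$ put $t_{ij}=K'_{ij}/K_{ij}$, so that $t_{ij}t_{ji}=1$. Let $t$ be the product of these ratios around a chordless cycle with vertex set $S$. Then $h'(S)=h(S)$ reads $t+t^{-1}=2$, so $t=1$. Splitting along chords shows that the product around every cycle is $1$. Therefore $t_{ij}=s_j/s_i$ for some non-zero numbers $s_i$, and $K'=\diag(s)^{-1}K\diag(s)$.
\end{proof}

\end{document}
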